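\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator*{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\SD}{\operatorname{SD}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Norm}{\mathsf{Norm}}
\newcommand{\Enc}{\mathsf{Enc}}
\newcommand{\Dec}{\mathsf{Dec}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ii}{\mathrm{i}}

\title{Norm-Bound Verification Without a Challenge:\\
Near-Tight Bounds for Zero-Knowledge Fully Linear PCPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A client that secret-shares a vector $x\in\F_q^d$ often has to prove, in zero
knowledge, that $\|x\|^2\le B$. The PINE protocol does this with
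$\tilde O(\sqrt d)$ additional field elements. Its key step is a very cheap
approximate norm test, which needs either a random challenge from the servers or
the Fiat--Shamir heuristic. We determine the cost of removing the challenge in the
model of fully linear PCPs.

Let $B\ge d$ and $1\le g\le\sqrt d$, let the prime $q$ exceed $B$ by a
polylogarithmic factor, and let the error be $2^{-\kappa}\le 1/(256g)$. We show that
the optimal cost (proof length plus queries) of verifying the norm to within a factor
$g$ in zero knowledge is $\sqrt d/g$, up to $\mathrm{poly}(\kappa,\log q)$ factors.
The lower bound is caused by zero knowledge alone: without it, polylogarithmic $g$
needs no proof and $O(\kappa)$ queries. At $g=1$, the upper bound gives exact
verification with PINE's $\tilde O(\sqrt d)$ overhead, one client message and
unconditional security. We also show that if the verifier decides by checking
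equations of constant degree, and $B/d$ is at least a large constant, then the proof
needs $\Omega(d)$ field elements, even without zero knowledge.
\end{abstract}

\section{Introduction}

In systems such as Prio~\cite{CB17}, each client splits a vector into additive shares
over a prime field $\F_q$, and servers add up the shares. To limit the influence of a
dishonest client, the servers ask for a zero-knowledge proof that the vector is
short. The standard abstraction for these proofs is the \emph{fully linear PCP} of
Boneh, Boyle, Corrigan-Gibbs, Gilboa and Ishai~\cite{BBCGI19}. The client shares a
proof vector together with its input. The servers open a few random linear
combinations in one simultaneous exchange, and decide.

Fully linear PCPs can check $\sum_i x_i^2$ modulo $q$ at cost $O(\sqrt d)$. The
difficulty is to make sure that this sum has not wrapped around. Sharing the bits of
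every coordinate does so, at the price of $\Theta(d\log B)$ field elements.
Rothblum, Omri, Chen and Talwar~\cite{ROCT24} found a much cheaper way. In their
protocol, PINE, the servers send a random vector $Z\in\{-1,0,1\}^d$ and the client
proves that $\ip Zx$ is small. This is an \emph{approximate} norm test, and the length
of the client's reply does not depend on $d$. Combined with the modular check, it
verifies the norm exactly with overhead $\tilde O(\sqrt d)$.

PINE is not a fully linear PCP, because the client must see $Z$ after fixing $x$. Its
one-message version obtains $Z$ from the Fiat--Shamir heuristic. The servers could
instead open $\ip Zx$ on their own, but this leaks information about $x$.
Talwar~\cite{Tal22} limits the leakage by adding noise, and obtains only a
differential privacy guarantee. This leaves a basic question: how much of PINE's
efficiency can be kept, with statistical zero knowledge, if the client receives no
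challenge?

\subsection{Our Work}

Let $\Norm_g$ be the problem of accepting $x\in\F_q^d$ if $\|x\|\le\sqrt B$ and
rejecting it if $\|x\|>g\sqrt B$. Exact verification is the case $g=1$, and
wraparound detection is the case $g\approx\sqrt{q/B}$. The \emph{cost} of a fully
linear PCP is its proof length plus its number of queries. Tildes hide factors
polynomial in $\log q$ and in the security parameter $\kappa$.

\begin{theorem}[Combining Theorems~\ref{thm:upper} and~\ref{thm:lower}]
\label{thm:main}
There is a $g_0=\mathrm{poly}(\kappa,\log q)$ such that the following holds. Let
$B\ge d\ge20$, $1\le g\le\sqrt d$ and $\kappa\ge8+\log g$, and let $q>g_0^2B$ be
prime. The minimum cost of a fully linear PCP for $\Norm_g$ with completeness,
soundness and (honest-verifier) zero-knowledge errors $2^{-\kappa}$ is
\[
  \tilde\Theta\big(\sqrt d/g\big).
\]
\end{theorem}

The lower bound shows that PINE's wraparound test cannot be made non-interactive at
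anything like its present cost. For $q=\tilde O(B)$, detecting wraparound becomes as
expensive as exact verification. The upper bound shows that the protocol as a whole
survives. Exact verification at cost $\tilde O(\sqrt d)$ needs no challenge, reference
string or hash function.

Our verifier makes its decision by evaluating a cosine. The usual verifiers instead
check polynomial equations of low degree, most often two~\cite{CB17,BBCGI19,BBCGI23}.
Our second result shows that this departure is necessary.

\begin{theorem}[Informal version of Theorem~\ref{thm:degree}]
\label{thm:main-degree}
Let $q>2g\sqrt B+1$ be prime, let $D$ be a constant, and let $B\ge36D^2d$. A fully
linear PCP for $\Norm_g$ with errors $1/3$, whose verifier checks equations of degree
at most $D$, has proof length $\Omega(d)$. With $D=2$ and perfect completeness, the
length is at least $(1/3-o(1))d$ as $d$ and $B/d$ grow. Zero knowledge is not assumed,
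and the numbers of queries and equations are unrestricted.
\end{theorem}

\medskip\noindent{\bf The lower bound: overview.}
A short proof can carry little information about the answers to most queries. So for
a typical query, the part of the answer that comes from the proof acts as noise that
is almost independent of the part that comes from $x$. Zero knowledge then forces this
noise to be almost invariant under the shift caused by a short vector $\Delta$. It is
therefore almost invariant under the shift caused by $6g\Delta$, which the verifier
should have rejected.

\medskip\noindent{\bf The protocol: overview.}
The verifier opens a noisy random projection of $x$. On its own, this leaks. To cancel
the leakage, one time in ten the projection is secretly replaced by a \emph{decoy},
whose direction is partly chosen by the prover. The decoy has the opposite bias, so
the mixture is almost exactly independent of $x$. A cheating prover gains little from
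controlling a tenth of the trials. We write $x$ as a matrix with $K$ rows. Hiding the
decoy then costs $\tilde O(d/K)$ and describing its bias costs $\tilde O(1+K/g^2)$.
The two balance at $\sqrt d/g$.

\medskip\noindent{\bf Concrete comparison.}
Table~\ref{tab} evaluates Theorem~\ref{thm:degree} at the parameters highlighted
in~\cite{ROCT24}. In every column, PINE's overhead is below that of every perfectly
complete fully linear PCP with a quadratic verifier.

\begin{table}[ht]
\centering
\begin{tabular}{|c||c|c|c|c|}
\hline
 & $d=10^4$ & $d=10^5$ & $d=10^6$ & $d=10^7$\\
\hline\hline
PINE, statistical ZK \cite[Table 1]{ROCT24} & $22\%$ & $3.18\%$ & $0.49\%$ & $0.13\%$\\
\hline
No challenge, degree 2, perfect completeness & $\ge29\%$ & $\ge28\%$ & $\ge27\%$ & $\ge25\%$\\
\hline
\end{tabular}
\caption{Proof length as a fraction of $d$, for $B=2^{30}$ and $q\approx2^{64}$.}
\label{tab}
\end{table}

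\medskip\noindent{\bf Scope.}
The lower bounds concern fully linear PCPs. They do not cover servers that interact
for several rounds or apply nonlinear functions to their shares. The factors hidden in
our upper bound are large, and we do not propose the protocol as a practical
replacement for PINE. Theorem~\ref{thm:main-degree} leaves a gap of $O(\log B)$ to bit
decomposition.

\medskip\noindent{\bf Further related work.}
The earlier square-root lower bounds for fully linear PCPs come from Merlin--Arthur
communication complexity~\cite{Kla03,BBCGI19}. They do not use zero knowledge, so they
give nothing for $\Norm_g$ once $g\ge g_0$ (Remark~\ref{rem:cheap}). The impossibility
of arithmetic sketching for the Euclidean norm~\cite{BBCGI23} concerns protocols with
no proof. We know of no earlier polynomial lower bound for fully linear PCPs that is
caused by zero knowledge. Later work on aggregation reduces the cost of sharing the
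vector itself~\cite{AFKRT25} or uses lattice-based arguments~\cite{KP26}.

Several of our tools are borrowed. Testing by random projection comes
from~\cite{Tal22,ROCT24}, and the cosine statistic from~\cite{AR05}. The rounding of
phases in Lemma~\ref{lem:decoy} adapts an idea from randomized quantum
compilation~\cite{Cam19,KMB24}. The conditioning step in Section~\ref{sec:lower} is
the one used in correlation rounding~\cite{RT12}. Section~\ref{sec:degree} combines a
degree argument in the style of Strassen~\cite{Str73} with the classical use of the
Chevalley--Warning theorem to find lines. Cohen and Tal~\cite{CT15} find affine
subspaces in varieties that are dense in the whole space. Our varieties are far too
sparse for that, so we measure density relative to a small grid.

\section{Model, Definitions and Preliminaries}

Throughout, $q$ is an odd prime, $\F=\F_q$, and $B$ is a positive integer. We identify
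$\F$ with the integers in $(-q/2,q/2)$, and $\|x\|$ is the Euclidean norm of the
resulting integer vector or matrix. Logarithms are base two, $\SD$ is statistical
distance, $\circ$ is the entrywise product, and $e(t)=\exp(2\pi\ii t/q)$. For a
distribution $P$, we write $P+a$ for its shift by $a$.

\subsection{Fully Linear PCPs}

Call $x\in\F^d$ \emph{short} if $\|x\|^2\le B$, and \emph{long} if $\|x\|>g\sqrt B$.

\begin{definition}[see \cite{BBCGI19}]
In a fully linear PCP for $\Norm_g$, a randomized prover maps $x$ to a proof
$w\in\F^m$. The verifier tosses coins $R$, which determine matrices
$A_R\in\F^{k\times d}$ and $C_R\in\F^{k\times m}$. Its \emph{view} is
$(R,A_Rx+C_Rw)$, and it decides by an arbitrary function of the view. The \emph{cost}
is $m+k$.
\begin{itemize}
\item \textbf{Completeness error $\alpha$:} every short $x$, with the prover's proof,
is accepted with probability at least $1-\alpha$.
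\item \textbf{Soundness error $\beta$:} every long $x$, with any $w$, is accepted with
probability at most $\beta$.
\item \textbf{Zero-knowledge error $\delta$:} there is one distribution that is within
statistical distance $\delta$ of the view for every short $x$.
\end{itemize}
The verifier has \emph{degree} $D$ if, for every $R$, it accepts exactly when the
answers are a common zero of some set of polynomials of degree at most $D$.
\end{definition}

To use such a proof on shared data, the client sends additive shares of $w$. The
servers use honestly generated common coins $R$, hidden from the client, to compute
shares of the $k$ answers, and exchange them~\cite{BBCGI19}. Each server learns the
answers, which is why zero knowledge is required of them.

\subsection{Tools}

\begin{lemma}[Quadratic constraints {\cite[Section 4]{BBCGI19}}]
\label{lem:quad}
Let $a_1,b_1,\dots,a_M,b_M\in\F^{n}$ and $c\in\F$ be affine functions of the input, and
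let $q\ge6M$. The statement $\sum_r\ip{a_r}{b_r}=c$ has a fully linear PCP of cost
$O(\kappa(M+n))$ with perfect completeness, perfect zero knowledge and soundness error
$2^{-\kappa}$.
\end{lemma}

We recall the construction. The prover interpolates vector polynomials
$a(\cdot),b(\cdot)$ of degree at most $M$ with $a(r)=a_r$, $b(r)=b_r$ and uniform
$a(0),b(0)$. It writes down $a(0)$, $b(0)$ and the polynomial $p=\ip ab$. The verifier
picks a random $\tau\notin\{1,\dots,M\}$ and reads $a(\tau)$, $b(\tau)$, $p(\tau)$ and
$\sum_{r=1}^Mp(r)-c$. It checks that $p(\tau)=\ip{a(\tau)}{b(\tau)}$ and that the last
answer is zero. This is repeated $\kappa$ times.

\begin{lemma}[Affine randomized encodings \cite{IK02,CFIK03}]
\label{lem:re}
For every $\ell$ there are $\ell'=O(\ell^2)$ and a function $\Dec:\F^{\ell'}\to\F$ with
the following property. Given an arithmetic formula $f(\sigma)$ over $\F$ of size at
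most $\ell$, one can sample an affine map $\Enc$ such that, for every $\sigma$, we have
$\Dec(\Enc(\sigma))=f(\sigma)$, and the distribution of $\Enc(\sigma)$ depends only on
$\ell$ and the value $f(\sigma)$.
\end{lemma}

\noindent{\bf Cosine distributions.}
For complex $\omega$ with $|\omega|\le1$, let $N_\omega$ give mass
$(1+\re(\omega e(-t)))/q$ to $t\in\F$. Directly from the definition,
\begin{equation}\label{eq:cos}
 \E_{t\sim N_\omega}e(t)=\omega/2,\qquad
 N_\omega+a=N_{\omega e(a)},\qquad
 \SD(N_\omega,N_{\omega'})\le|\omega-\omega'|/2 .
\end{equation}
If $\omega$ is itself random, the resulting mixture is $N_{\E\omega}$.

\section{Norm Verification Without a Challenge}
\label{sec:upper}

We build a projection test in Section~\ref{sec:proj} and the decoy in
Section~\ref{sec:decoy}. Section~\ref{sec:basic} combines them into a zero-knowledge
test, and Section~\ref{sec:together} amplifies it.

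Let $\lambda=\lceil C(\kappa+\log q)\rceil$ for a large absolute constant $C$, and let
$g_0=384\lambda^5$. In this section, $B\ge d$, $1\le g\le\sqrt d$ and $q>g_0^2B$. Put
$G=\max\{g,g_0\}$, so that $q\ge G\sqrt B$. Let $K$ be the largest power of two that is
at most $g\sqrt d$, and let $n=\lceil d/K\rceil$. Padding with zeros, we view $x$ as a
$K\times n$ matrix.

\subsection{A Bilinear Projection}
\label{sec:proj}

We need a projection that has separate randomness for rows and columns, and a short
seed for the rows.

Let $J=\log K+6$. A \emph{level-$j$ sample}, for $j\in[J]$, is a vector
$z\in\{0,1\}^K$ drawn as follows. Identify the rows with distinct elements of
$\F_{2^J}$, and choose a random polynomial $h$ of degree less than $2\lambda$ over this
field. Set $z_i=1$ if the first $j$ bits of $h(i)$ are zero. The $z_i$ are
$2\lambda$-wise independent with mean $2^{-j}$.

A \emph{multiplier} is a power of two $a$ with $1\le a\le q/(G\sqrt B)$. Let
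$(a_r,j_r)_{r\in\mathcal R}$ list each pair of a multiplier and a level $480000J$
times. Then $|\mathcal R|\le\lambda^3$, as $C$ is large. For each $r$, independently
draw level-$j_r$ samples $z_r,z'_r$ and uniform $u_r,u'_r\in\{0,1\}^n$. Define, over
the integers,
\[
  Y=\sum_{r\in\mathcal R}a_r\,(z_r-z'_r)^{\top}x\,(u_r-u'_r).
\]
Let $\sigma$ be the $\tilde O(1)$ random bits that describe the polynomials. Let
$z(\sigma)$ be the concatenation of all $z_r,z'_r$, and let $u\in\{0,1\}^{n'}$ be the
concatenation of all $u_r,u'_r$, where $n'=2|\mathcal R|n$. We use $Y$ in two forms:
\[
  Y=\ip{L_\sigma x}{u}=\ip{y(x,u)}{z(\sigma)}.
\]
Here $L_\sigma x$ has blocks $\pm a_r(z_r-z_r')^\top x$ and is linear in $x$, while
$y(x,u)$ has blocks $\pm a_rx(u_r-u_r')$.

\begin{lemma}\label{lem:proj}
The projection has the following properties.
\begin{enumerate}
\item \textbf{Completeness:} If $x$ is short then, except with probability
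$2^{1-2\lambda}$ over $(\sigma,u)$,
\begin{equation}\label{eq:good}
 |Y|\le\lambda^5q/G\le q/384\qquad\text{and}\qquad
 \|y(x,u)\|_1\le\lambda^5\sqrt K\,q/G .
\end{equation}
\item \textbf{Soundness:} If $\|x\|>G\sqrt B$, then
$\E_\sigma\left|\E_ue(Y)\right|\le1/100$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a single term, write $\zeta=z_r-z'_r$ and $\xi=u_r-u'_r$. Both have symmetric,
$2\lambda$-wise independent entries in $\{-1,0,1\}$.

\paragraph{Completeness.}
By Khintchine's inequality, $\ip\zeta v$ and $\ip\xi v$ have $L^{2\lambda}$ norm at
most $\sqrt{2\lambda}\|v\|$ for every fixed $v$. Apply this to the rows of $x$ and use
Minkowski's inequality: $\|x\xi\|$ has $L^{2\lambda}$ norm at most $\sqrt{2\lambda B}$.
Hence $\zeta^\top x\xi$ has $L^{2\lambda}$ norm at most $2\lambda\sqrt B$. Since
$a_r\sqrt B\le q/G$, the $L^{2\lambda}$ norms of $Y$ and of $\|y\|_1/\sqrt K$ are both
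at most $2\lambda^4q/G$. By Markov's inequality, each exceeds twice this bound with
probability at most $2^{-2\lambda}$.

\paragraph{Soundness, choosing the multiplier.}
Let $\theta^{(a)}=2\pi(ax\bmod q)/q\in[-\pi,\pi]^{K\times n}$. We claim that
$\|\theta^{(a)}\|\ge1$ for some multiplier $a$. Otherwise all entries have magnitude
below $1$, so doubling $a$ never causes a wraparound, and $\theta^{(a)}=2\pi ax/q$ by
induction. The largest multiplier exceeds $q/(2G\sqrt B)$ and then gives
$\|\theta^{(a)}\|>\pi$, a contradiction. Fix such an $a$, and let
$\theta=\theta^{(a)}$ have rows $\theta_i$.

\paragraph{Soundness, combining the columns.}
Let $\phi\in[-\pi,\pi]^K$ be $\theta\xi$ reduced modulo $2\pi$. Put
$\Psi_i=1-\cos\phi_i$, $\mu_i=\min\{1,\|\theta_i\|^2\}$ and $\mu=\sum_i\mu_i\ge1$. Then
\[
 \E\Psi_i=1-\prod_l\cos^2(\theta_{il}/2)\ge1-\exp(-\|\theta_i\|^2/4)\ge\mu_i/5 .
\]
We also have $\Psi_i^2\le\min\{4,\ip{\theta_i}\xi^4/4\}$ and
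$\E\ip{\theta_i}\xi^4\le\frac34\|\theta_i\|^4$, so $\Psi_i$ has $L^2$ norm at most
$2\mu_i$. Thus $\Psi=\sum_i\Psi_i$ has mean at least $\mu/5$ and $L^2$ norm at most
$2\mu$. By the Paley--Zygmund inequality, with probability at least $1/400$ we have
$\|\phi\|^2\ge2\Psi\ge1/5$.

\paragraph{Soundness, combining the rows.}
Fix such a $\phi$. At level $j$, the sum $S=\ip\zeta\phi$ has variance
$v_j=2^{1-j}(1-2^{-j})\|\phi\|^2$. We have $v_1\ge1/10$, $v_J\le\pi^2/32<1/3$ and
$v_{j+1}\ge v_j/2$. So some level has $v=v_j\in[1/10,1/3]$. Four-wise independence
gives $\E S^4\le\pi^2v+3v^2$, and therefore
\[
 \E[1-\cos S]\ge\frac v2-\frac{\pi^2v+3v^2}{24}\ge\frac v{24}\ge\frac1{240}.
\]
Averaging over $\xi$, some level $j$ has $\E e(a\zeta^\top x\xi)\le1-1/(96000J)$.

Finally, for every term and every $\zeta$, we have
$\E_\xi e(a_r\zeta^\top x\xi)=|\E_{u_r}e(a_r\zeta^\top xu_r)|^2\in[0,1]$. Hence
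$\E_\sigma|\E_ue(Y)|$ is the product of the expectations of the individual terms. The
copies of $(a,j)$ bring this product below $\exp(-5)<1/100$.
\end{proof}

\subsection{A Sparse Decoy}
\label{sec:decoy}

Adding noise from $N_1$ to $Y$ gives the distribution $N_{e(Y)}$. Mixing it, in
proportion nine to one, with $N_{9(1-e(Y))}$ gives $N_{9/10}$, which does not depend on
$x$. The prover will know $u$ in the decoy trial, but not $\sigma$. The next lemma lets
it produce the second distribution by adding a sparse affine function of $z(\sigma)$.

\begin{lemma}\label{lem:decoy}
Let $\Lambda\ge1$, and let $y$ be an integer vector with $\|y\|_1\le\Lambda q$. One can
sample a complex number $\omega$ with $|\omega|\le1$, together with an integer vector
$\hat y$ with $O(\lambda^2\Lambda^2)$ nonzero entries, such that every $0/1$ vector $z$
with $|\ip yz|\le q/384$ satisfies
\[
 \Big|\E\big[\omega\,e(\ip{\hat y}z)\big]-9\big(e(-\ip yz)-1\big)\Big|\le2^{1-\lambda}.
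\]
\end{lemma}

\begin{proof}
We first expand the target as a combination of phases with small total weight. We
then sparsify each phase.

\paragraph{Expansion.}
Let $\psi=2\pi\ip yz/q$ and $\tau=\sin(32\psi)$. Since $|32\psi|\le\pi/6$, we have
$|\tau|\le1/2$ and $\psi=\arcsin(\tau)/32$. The Taylor coefficients of $\arcsin$ are
nonnegative and sum to $\pi/2$. Hence
\[
 \exp(-\ii\psi)-1=\sum_{j\ge1}c_j\tau^j,\qquad
 \sum_j|c_j|\le\exp(\pi/64)-1<1/18 .
\]
Drop the terms with $j>\lambda$, and substitute
$\tau=(\exp(32\ii\psi)-\exp(-32\ii\psi))/(2\ii)$. This gives numbers $\gamma_l$,
independent of $y$ and $z$, such that $\sum_l|\gamma_l|\le1/18$ and
\begin{equation}\label{eq:expand}
 \Big|e(-\ip yz)-1-\sum_{|l|\le\lambda}\gamma_l\,e(\ip{32ly}z)\Big|\le2^{-\lambda}/18 .
\end{equation}

\paragraph{Sparsifying one phase.}
Fix $v=32ly$. Put $\varphi_i=\pi|v_i|/q$ and $\Gamma=32\pi\lambda\Lambda$, so that
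$\sum_i\varphi_i\le\Gamma$. We construct a random pair $(\omega',\hat y)$ with
$|\omega'|\le2$ and
\begin{equation}\label{eq:unbiased}
 \E[\omega'e(\ip{\hat y}z)]=e(\ip vz)\quad\text{for every $0/1$ vector }z .
\end{equation}
Let $H=\lfloor q/(2\pi\Gamma)\rfloor$. If $H=0$, then $\|v\|_1\le2\Gamma^2$, and we
take $\omega'=1$ and $\hat y=v$. Otherwise $\vartheta=\pi H/q$ lies in
$[1/(4\Gamma),1/(2\Gamma)]$. At most $4\Gamma^2$ coordinates have
$\varphi_i\ge\vartheta$, and for these we set $\hat y_i=v_i$. For the others, let
\[
 \alpha_i=\frac{\sin(\vartheta-\varphi_i)}{\sin\vartheta}\ge0,\qquad
 \beta_i=\frac{\sin\varphi_i}{\sin\vartheta}\ge0 .
\]
Then $\exp(\pm\ii\varphi_i)=\alpha_i+\beta_i\exp(\pm\ii\vartheta)$. So for $v_i\ge0$ and
$z_i\in\{0,1\}$,
\[
 e(v_iz_i)=\alpha_i\exp(\ii\varphi_i)+\beta_i\exp(\ii(\varphi_i-\vartheta))\,e(Hz_i).
\]
For $v_i<0$ we use the conjugate identity. Independently for each $i$, choose the first
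or second term with probabilities proportional to $\alpha_i$ and $\beta_i$, and set
$\hat y_i=0$ or $\hat y_i=\pm H$ accordingly. Let $\omega'$ be the product, over these
$i$, of $\alpha_i+\beta_i$ times the constant phase of the chosen term. This gives
\eqref{eq:unbiased}. Moreover,
\[
 1\le\alpha_i+\beta_i=\cos\varphi_i+\tan(\vartheta/2)\sin\varphi_i\le1+\vartheta\varphi_i,
\]
so $|\omega'|\le\exp(\vartheta\Gamma)<2$. The expected number of second terms chosen is
at most $\sum_i\beta_i\le2\Gamma/\vartheta\le8\Gamma^2$. By a Chernoff bound, $\hat y$
has at most $52\Gamma^2+\lambda$ nonzero entries, except with probability
$2^{-\lambda}$.

\paragraph{The sampler.}
Choose $l$ with probability $18|\gamma_l|$, sample $(\omega',\hat y)$ for $v=32ly$, and
set $\omega=\omega'\gamma_l/(2|\gamma_l|)$. With the remaining probability, output
$(0,0)$. The expectation is $9\sum_l\gamma_le(\ip{32ly}z)$. We also output $(0,0)$ if
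$\hat y$ has too many nonzero entries, which changes the expectation by at most
$2^{-\lambda}$. The lemma now follows from \eqref{eq:expand}.
\end{proof}

\subsection{The Basic Test}
\label{sec:basic}

Set $\Lambda=\max\{1,\lambda^5\sqrt K/G\}$, and let $s=\tilde O(1+K/G^2)$ be the
sparsity in Lemma~\ref{lem:decoy}. An \emph{offset} is a function
$f(\sigma)=f_0+\ip{\hat y}{z(\sigma)}$ over $\F$, where $\hat y$ has at most $s$ nonzero
entries.

Offsets have short encodings. Each entry of $z(\sigma)$ says that at most $J$ parities
of $\sigma$ vanish. It is therefore computed by a formula
$\prod_j\frac12\big(1+\prod_{t\in S_j}(1-2\sigma_t)\big)$ of size $\tilde O(1)$. Write
$f$ as a sum of exactly $s$ terms $\hat y_iz_i(\sigma)+r_i$, where the $r_i$ are uniform
subject to having sum $f_0$. The values of these terms are uniform subject to having
sum $f(\sigma)$. Encode each term by Lemma~\ref{lem:re}, with a common size bound, and
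let $\Dec$ now add up the decoded terms. The result is an affine map with
$\tilde O(s)$ coefficients. Its value at $\sigma$ decodes to $f(\sigma)$, and has a
distribution that depends only on $f(\sigma)$.

\paragraph{Protocol overview.}
The verifier reads all of $L_\sigma x$ under a one-time pad. It can then take the inner
product with a vector $u$ that it learns in the same batch of queries. In nine of ten
branches, the verifier's coins make $u$ uniform. In the hidden tenth branch, $u$ is the
prover's own random choice. The test is in Figure~\ref{fig}.

\begin{figure}[ht]
\noindent\fbox{\begin{minipage}{0.97\textwidth}\small
\underline{\textbf{Basic Test}}

\medskip\textbf{Prover.}
\begin{enumerate}
\item Choose uniform $b^*\in[10]$, $u^*\in\{0,1\}^{n'}$, $\rho\in\F^{n'}$ and
$\rho_0\in\F$. Let $\chi\in\{0,1\}^{10}$ be the indicator of $b^*$, and let
$t_b=(1-\chi_b)(\mathbf 1-2u^*)$ for $b\in[10]$.
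\item For $b\ne b^*$, let the offset $f_b$ be a constant drawn from $N_1$.
\item Sample $(\omega,\hat y)$ by Lemma~\ref{lem:decoy} for $y=y(x,u^*)$. Let
$f_{b^*}(\sigma)=f_0+\ip{\hat y}{z(\sigma)}$ with $f_0\sim N_\omega$. (If
$\|y\|_1>\Lambda q$, let $f_{b^*}=0$.)
\item Write down $\chi$, $u^*$, $\rho$, $\rho_0$ and $u^*\circ\rho$. For each $b$, write
down $t_b$, $t_b\circ\rho$, and the coefficients of an encoding $\Enc_b$ of
$f_b+\rho_0$.
\end{enumerate}

\textbf{Verifier.} Choose uniform $b\in[10]$, $c\in\{0,1\}^{n'}$ and $\sigma$. Make the
linear queries
\[
 p=L_\sigma x+\rho,\quad u=u^*+t_b\circ c,\quad
 p_0=\ip{\mathbf 1}{u^*\circ\rho}+\ip c{t_b\circ\rho}+\rho_0,\quad
 \hat f=\Enc_b(\sigma).
\]
Output $T=\ip pu-p_0+\Dec(\hat f)$.
\end{minipage}}
\caption{The basic test.}
\label{fig}
\end{figure}

A proof is \emph{well formed} if $\chi$ and $u^*$ consist of bits, $\sum_b\chi_b=1$, and
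the entries claimed to be $t_b$, $u^*\circ\rho$ and $t_b\circ\rho$ are correct. These
are $O(n')$ constraints, each of the form in Lemma~\ref{lem:quad} with a single
product. Nothing is required of the encodings.

\begin{lemma}\label{lem:basic}
The basic test has cost $\tilde O(n+s)$ and the following properties.
\begin{enumerate}
\item \textbf{Soundness:} If $\|x\|>G\sqrt B$ and the proof is well formed, then
$\E\re e(T)\le0.11$.
\item \textbf{Completeness and Zero-Knowledge:} There is a distribution on views, under
which $\E\re e(T)=0.45$, that is within distance $2^{-\lambda}$ of the real view for
every short $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
The cost is clear from Figure~\ref{fig}. In a well-formed proof, $\chi$ is the indicator
of some $b^*$, because $q>10$. We have $u=u^*$ if $b=b^*$, and $u=u^*\oplus c$
otherwise. Also $p_0=\ip u\rho+\rho_0$. Therefore
\[
 T=Y+\Dec(\Enc_b(\sigma))-\rho_0,
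\]
where $Y$ is evaluated at $(x,\sigma,u)$.

\paragraph{Soundness.}
Fix $b\ne b^*$. Then $u$ is uniform and independent of $\sigma$, and $T-Y$ is a function
of $\sigma$ alone. So $|\E e(T)|\le\E_\sigma|\E_ue(Y)|\le1/100$ by
Lemma~\ref{lem:proj}. The branch $b=b^*$ contributes at most $1/10$.

\paragraph{The simulation.}
The simulator draws $b,c,\sigma,u,p,p_0$ uniformly and $T\sim N_{9/10}$. It lets
$\hat f$ be an encoding of the value $T-\ip pu+p_0$. By \eqref{eq:cos},
$\E e(T)=0.45$.

In a real execution, $T=Y+f_b(\sigma)$. The tuple $(b,c,\sigma,u,T)$ is independent of
the pads $(\rho,\rho_0)$, so $(p,p_0)$ is uniform given this tuple. Given all of these,
the distribution of $\hat f$ is determined by its decoded value $T-\ip pu+p_0$. It
remains to compare the distributions of $(b,c,\sigma,u,T)$.

For every fixed $(b,c,\sigma,b^*)$, the vector $u$ is uniform. Hence $(b,c,\sigma,u)$ is
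uniform and independent of $b^*$. Fix a value of it that satisfies \eqref{eq:good}. With
probability $9/10$ we have $b^*\ne b$, and then $T\sim N_{e(Y)}$. With probability
$1/10$ we have $b^*=b$ and $u^*=u$, and then $T\sim N_{\omega^*}$ for
\[
 \omega^*=e(Y)\,\E[\omega\,e(\ip{\hat y}{z(\sigma)})].
\]
By Lemma~\ref{lem:decoy}, $|\omega^*-9(1-e(Y))|\le2^{1-\lambda}$. The mixture has
parameter $\frac9{10}e(Y)+\frac1{10}\omega^*$, so by \eqref{eq:cos} it is within
$2^{-\lambda}/10$ of $N_{9/10}$. Condition \eqref{eq:good} fails with probability at
most $2^{1-2\lambda}$. The total distance is at most $2^{-\lambda}$.
\end{proof}

\subsection{Putting it Together}
\label{sec:together}

\begin{theorem}\label{thm:upper}
Let $B\ge d$ and $1\le g\le\sqrt d$, and let $q>g_0^2B$ be prime. Then $\Norm_g$ has a
fully linear PCP of cost $\tilde O(\sqrt d/g)$ whose completeness, soundness and
zero-knowledge errors are at most $2^{-\kappa}$.
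\end{theorem}

\begin{proof}
Run $t=O(\kappa)$ independent copies of the basic test. Prove each well-formedness
constraint separately by Lemma~\ref{lem:quad}, treating $x$ and the basic proofs as the
input. The verifier requires that these checks pass, and that the average of
$\re e(T)$ over the copies is at least $1/4$.

If $g<g_0$, we add a modular check as in~\cite{ROCT24}. Let $l=\lfloor\log B\rfloor$.
The subset sums of the weights $1,2,\dots,2^{l-1},B-2^l+1$ are exactly $0,\dots,B$. The
prover writes down bits that select a subset with sum $\|x\|^2$. Using
Lemma~\ref{lem:quad}, it proves that they are bits and that the selected sum equals
$\sum_ix_i^2$ in $\F$. The last constraint uses $M=\lceil\sqrt d\rceil$.

\paragraph{Cost.}
Both $n$ and $s$ are $\tilde O(\sqrt d/g)$. The modular check costs
$\tilde O(\sqrt d)$, and is used only when $g=\tilde O(1)$.

\paragraph{Zero knowledge and completeness.}
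Honest proofs satisfy all the constraints. So the views of the constraint checks have
a fixed distribution, independent of everything else. By Lemma~\ref{lem:basic}, the
whole view is within $t2^{-\lambda}\le2^{-\kappa-1}$ of a simulated one. In the
simulation, the values $\re e(T)$ are independent with mean $0.45$. By Hoeffding's
inequality, a suitable $t$ makes the rejection probability there at most
$2^{-\kappa-1}$.

\paragraph{Soundness.}
Fix a long $x$ and a proof. If some constraint is violated, the verifier accepts with
probability at most $2^{-\kappa}$. Suppose that all constraints hold. If
$\|x\|\le G\sqrt B$, then $g<g_0$ and $B<\|x\|^2\le g_0^2B<q$, which violates the
modular check. So $\|x\|>G\sqrt B$. The values $\re e(T)$ are then independent with
means at most $0.11$, and Hoeffding's inequality applies again.
\end{proof}

The prover, verifier and simulator run in time $\mathrm{poly}(d,\kappa,\log q)$. It
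suffices to compute real numbers to $O(\lambda)$ bits, and to absorb the resulting error
by increasing $\kappa$ by one.

\begin{remark}[Weaker privacy is cheap]\label{rem:cheap}
Let $g\ge g_0$. Without zero knowledge, the verifier can read $O(\kappa)$ independent
copies of $Y$ and average $\re e(Y)$. By Lemma~\ref{lem:proj}, this solves $\Norm_g$
with no proof. If each copy is masked by a proof symbol drawn from $N_1$, the cost is
still $O(\kappa)$, and by \eqref{eq:cos} and \eqref{eq:good} the zero-knowledge error is
$\tilde O(1/g)$. So the condition on $\delta$ in the next theorem is necessary, up to
polylogarithmic factors.
\end{remark}

\section{A Matching Lower Bound}
\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $B\ge d\ge20$, $g\ge1$ and $q>14g\sqrt{B/d}$. Consider a fully linear PCP for
$\Norm_g$ with completeness and soundness errors at most $1/3$, and zero-knowledge
error $\delta\le1/(224g)$. Its proof length $m$ and number of queries $k$ satisfy
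\[
 mk\ge\frac{d}{2^{15}g^2\log^2q}.
\]
In particular, its cost is $\Omega(\sqrt d/(g\log q))$.
\end{theorem}

\begin{proof}
Long vectors exist, so $k\ge1$. Set
\[
 h=\lfloor\sqrt{B/d}\rfloor,\qquad \ell=\lceil6g\rceil\le7g,\qquad
 t=\Big\lfloor\frac d{4k\log q}\Big\rfloor+1,\qquad \eta=\frac{m\log q}t .
\]
Let $X$ be uniform in $\{0,h\}^d$. It is always short. Let $W$ be the honest proof
for~$X$.

\paragraph{Decoupling the proof from the input.}
Let $R_1,\dots,R_t$ be independent choices of the verifier's coins, and let
$E_j=(R_i,A_{R_i}X)_{i<j}$. By the chain rule for mutual information,
\[
 \sum_{j=1}^tI(W;A_{R_j}X\mid E_j,R_j)\le H(W)\le m\log q .
\]
Fix a $j$ whose term is at most $\eta$, and write $E=E_j$ and $R=R_j$. Note that $R$ is
independent of $(X,W,E)$. Let $\nu$ be the conditional distribution of $C_RW$ given
$(E,R)$. Let $\nu'$ be its conditional distribution given $(E,R,A_RX)$. By data
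processing and the inequalities of Pinsker and Jensen,
$\E\SD(\nu,\nu')\le\sqrt{\eta/2}$.

\paragraph{Using zero knowledge.}
Let $P_R$ be the distribution of the answers on input $0$, with an honest proof and
coins $R$. The views on a short $x$ and on $0$ are $2\delta$-close, and they have the
same distribution of $R$. So, on average over $R$, the distribution of $C_RW$ given
$X=x$ is $2\delta$-close to $P_R-A_Rx$. Given $X$, the proof $W$ is independent of
$(E,R)$. Thus $\nu'$ is a mixture of these distributions over inputs with the same value
of $A_Rx$. By convexity, $\E\SD(\nu',P_R-A_RX)\le2\delta$. Therefore
\begin{equation}\label{eq:close}
 \E\SD(\nu,\,P_R-A_RX)\le\varepsilon,\qquad\text{where }
 \varepsilon=2\delta+\sqrt{\eta/2}.
\end{equation}

\paragraph{The cheating prover.}
Let $X'$ be a conditionally independent copy of $X$ given $E$, drawn independently of
$R$, and let $\Delta=X-X'$. Since $\nu$ depends only on $(E,R)$, inequality
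\eqref{eq:close} also holds for $X'$. Statistical distance is invariant under shifts, so
$\E\SD(P_R,P_R+A_R\Delta)\le2\varepsilon$. Applying the same shift $\ell$ times gives
\[
 \E\SD\big(P_R,\,P_R+A_R(\ell\Delta)\big)\le2\ell\varepsilon .
\]
The cheating prover submits the input $\ell\Delta$ with a fresh honest proof for the
input $0$. This pair is independent of $R$, and its answers have distribution
$P_R+A_R(\ell\Delta)$. By completeness at $0$, it is accepted with probability at least
$2/3-2\ell\varepsilon$.

\paragraph{The submitted input is long.}
Fix $R_1,\dots,R_{j-1}$. The value of $E$ partitions $\{0,h\}^d$ into at most
$q^{k(t-1)}\le2^{d/4}$ cells, and $X'$ is uniform in the cell of $X$. The expected
reciprocal of the size of this cell is the number of cells divided by $2^d$. A Hamming
ball of radius $d/8$ has at most $2^{0.55d}$ points. So $\Delta$ has more than $d/8$
nonzero entries, except with probability $2^{(0.55+0.25-1)d}\le1/16$. In that case,
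since $\ell h<q/2$ and $h\ge\frac12\sqrt{B/d}$,
\[
 \|\ell\Delta\|>\ell h\sqrt{d/8}\ge\frac3{\sqrt8}\,g\sqrt B>g\sqrt B .
\]

Soundness now gives $2/3-2\ell\varepsilon\le1/3+1/16$, so $\varepsilon\ge1/(56g)$. Since
$2\delta\le1/(112g)$, we get $\eta\ge1/(6272g^2)$. Finally,
$\eta\le4mk\log^2q/d$.
\end{proof}

\section{Low-Degree Verifiers Need Linear-Size Proofs}
\label{sec:degree}

\begin{theorem}\label{thm:degree}
Let $B\ge d$, $q>2g\sqrt B+1$ and $M=2\lfloor\sqrt{B/d}\rfloor+1$. Consider a fully
linear PCP for $\Norm_g$ with proof length $m$ and a verifier of degree $D\ge1$.
\begin{enumerate}
\item If completeness is perfect and the soundness error is less than $1$, then
\[
 m\ge\Big(\frac{2d}{D(D+1)}-1\Big)\log_M\frac1{D/M+1/q}.
\]
\item If both errors are at most $1/3$ and $M\ge12D$, then
\[
 m\ge\Big(\frac{2d}{D(D+1)}-1\Big)\frac{\log(4/3)}{\log(12D)}.
\]
\end{enumerate}
\end{theorem}

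The verifier may read all of $(x,w)$. So the first part applies to any system of
degree-$D$ equations in $x$ and $m$ auxiliary variables that is solvable over $\F$ for
short $x$ and unsolvable for long $x$. It therefore also limits protocols that first
encode $x$ as a solution of such a system, however they go on to verify the equations.

\paragraph{Proof overview.}
We look for a line of accepted points along which $x$ changes, since such a line
contains a long input. The Chevalley--Warning theorem finds lines when there are few
equations, but the verifier may have many. We show that, near some honest point, about
$m$ random equations already imply the rest.

We use two classical facts. Varieties are over the algebraic closure of $\F$.
\begin{itemize}
\item \emph{B\'ezout's inequality}~\cite{Hei83}. Let $V$ be an irreducible affine
variety, and let $f$ have degree at most $D$ and not vanish identically on $V$. Then the
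components of $V\cap\{f=0\}$ have dimension $\dim V-1$ and total degree at most
$D\deg V$.
\item \emph{Warning's second theorem}~\cite{War35}. If polynomials over $\F$ in $N$
variables have a common zero in $\F^N$, and their degrees sum to at most $\Delta<N$,
then they have at least $q^{N-\Delta}$ common zeros in $\F^N$.
\end{itemize}

\begin{lemma}\label{lem:line}
Let $S\subseteq\F$ have size $M\ge2$, let $N=d+m$, and fix a point
$P_x=(x,w_x)\in\F^N$ for each $x\in S^d$. Let $f$ be a random polynomial over $\F$ of
degree at most $D$. Suppose that $\Pr[f(P_x)=0]\ge a$ for all $x\in S^d$. Suppose also
that $\Pr[f(P)=0]\le b$ whenever one of the first $d$ coordinates of $P\in\F^N$ equals
$(q-1)/2$. If $b'=b+D/M<a$, then
\[
 m\ge\Big(\frac{2d}{D(D+1)}-1\Big)\log_M\frac a{b'} .
\]
\end{lemma}

\begin{proof}
Let $c=\lfloor m/\log_M(a/b')\rfloor+1$, so that $a^cM^d>(b')^cM^N$. It suffices to show
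that $cD(D+1)/2\ge d$. Assume the opposite.

\paragraph{Weights.}
The \emph{weight} of an irreducible variety $V$ is $M^{\dim V}\deg V$. We claim that the
number of points $P_x$ on $V$ is at most its weight. If the first $d$ coordinates are
constant on $V$, there is at most one such point. Otherwise some $x_i$ is not constant.
Intersect $V$ with the $M$ hyperplanes on which $x_i$ takes a value in $S$, and use
B\'ezout's inequality and induction on the dimension.

\paragraph{Few equations suffice near some honest point.}
Call $V$ \emph{good} if $f$ vanishes identically on $V$ with probability more than $b$,
and \emph{bad} otherwise. Subvarieties of a good variety are good. Draw independent
copies $f_1,\dots,f_c$ of $f$. Start with a list that contains only the whole
$N$-dimensional space. At step $j$, replace each $V$ in the list by the components of
$V\cap\{f_j=0\}$. The union of the final list is $Z=\{f_1=\dots=f_c=0\}$.

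In one step, a bad variety is left unchanged with probability at most $b$. Otherwise it
is replaced by varieties whose total weight is at most $D/M$ times its own. Hence the
expected total weight of the bad varieties in the final list is at most $(b')^cM^N$. The
expected number of points $P_x$ in $Z$ is at least $a^cM^d$, which is larger. So we can
fix $f_1,\dots,f_c$ and a point $P_x\in Z$ that lies on no bad variety of the final
list.

\paragraph{Finding a line.}
Write $f_j(P_x+\tau v)=\sum_{i=1}^D\tau^if_{j,i}(v)$, where $f_{j,i}$ is zero or
homogeneous of degree $i$. The $f_{j,i}$ all vanish at $v=0$, and their degrees sum to
at most $cD(D+1)/2<d$. By Warning's theorem, they have more than $q^m$ common zeros in
$\F^N$. One of these, $v$, is therefore nonzero on the first $d$ coordinates.

The line $\{P_x+\tau v\}$, taken over the algebraic closure, lies in $Z$. It is
irreducible, so it lies in one variety $V$ of the final list. Since $P_x\in V$, this
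variety is good. Thus $f$ vanishes at each point of the line with probability more than
$b$. But for some $\tau\in\F$, one of the first $d$ coordinates of $P_x+\tau v$ equals
$(q-1)/2$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:degree}]
The queries are linear, so the verifier's equations have degree at most $D$ in $(x,w)$.
Let $S$ be the set of integers of magnitude at most $\sqrt{B/d}$. Every $x\in S^d$ is
short, and every vector with a coordinate equal to $(q-1)/2$ is long.

For the first part, let $w_x$ be a proof that is always accepted. Let $f$ be uniform in
the $\F$-span of all the verifier's equations, over all choices of $R$. At a long input
with any proof, some equation is violated, so the value of $f$ is uniform. Apply
Lemma~\ref{lem:line} with $a=1$ and $b=1/q$. (If $D/M+1/q\ge1$, the bound gives no
information for $2d\ge D(D+1)$, and we do not assert it otherwise.)

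For the second part, shrink $S$ to size $12D$, and note that $q\ge12$. Let $w_x$ be a
proof that is accepted with probability at least $2/3$. Let $f$ be a uniform linear
combination of the equations for a random $R$. Apply Lemma~\ref{lem:line} with $a=2/3$
and $b=1/3+1/12$, so that $b'=1/2$.
\end{proof}

To be explicit, the first part of Theorem~\ref{thm:degree} is claimed only when
$D/M+1/q<1$, that is, when its logarithm is positive. This holds in
Theorem~\ref{thm:main-degree} and in Table~\ref{tab}. The entries of the table come from
the first part with $D=2$ and $M=655,207,65,21$.

\end{document}
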